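\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Gev}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\begin{frontmatter}

\title{Higher-Order Euler--Lagrange Equations on Time Scales:\\
Sharp Conditions for the Regularity of Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Euler--Lagrange theorem of Martins and Torres for nabla problems of order $r\ge2$ assumes that the backward jump operator $\rho$ is affine and that the extremizer has $2r$ continuous nabla derivatives. We consider extremals with bounded $r$th derivative on a compact time scale, normalized at its left end. We prove that the second assumption is automatic for all regular Lagrangians of class $C^{r+1}$ if and only if $\rho$ extends to a $C^r$ function on the real line. We also determine the time scales on which the extremals of all regular analytic Lagrangians are analytic, together with their first $r$ nabla derivatives, and we find the optimal Gevrey exponent whenever $\rho$ is analytic.
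\end{abstract}

\end{frontmatter}

\section{Introduction}

Hilger's calculus on time scales \cite{Hilger,BP1,BP2} treats derivatives and differences as a single operation on a closed subset $\T$ of $\R$. Its variational theory goes back to Bohner \cite{Bohner}, whose first-order Euler--Lagrange equation holds on every time scale. Problems of higher order were studied by Ferreira and Torres \cite{FT} for delta derivatives, and by Martins and Torres \cite{MT} for nabla derivatives. Both papers take the jump operator to be affine. In the nabla case the hypothesis is
\begin{description}
\item[$(H)$] $\rho(t)=a_1t+a_0$, with $a_1>0$,
\end{description}
and the result is the following. We write $\bar a=\sigma^{r-1}(a)$.

\begin{theorem}[\cite{MT}]\label{thm:MT}
Let $r\ge2$, assume $(H)$, let $[a,b]$ have at least $2r+1$ points, and let $L(t,u_0,\dots,u_r)$ be sufficiently differentiable. Suppose that $y$ has $2r$ continuous nabla derivatives and is a weak local extremizer, among such functions, of
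\begin{equation}\label{eq:MTfun}
\int_{\bar a}^bL\bigl(t,y^{\rho^r},y^{\rho^{r-1}\nabla},\dots,y^{\nabla^r}\bigr)\nabla t,
\end{equation}
with $y,\dots,y^{\nabla^{r-1}}$ prescribed at $\bar a$ and $b$. Then, along $y$,
\begin{equation}\label{eq:MT}
\sum_{i=0}^r(-1)^ia_1^{-i(i-1)/2}L_{u_i}^{\nabla^i}=0\quad\text{on }[a,b]_{\kappa^{2r}}.
\end{equation}
\end{theorem}

For functionals without shifts, an equation in integral form is known on arbitrary time scales. See Ferreira and Torres \cite{FT2}, and Ferreira, Malinowska and Torres \cite{FMT}, who derive it from the weak maximum principle of Hilscher and Zeidan \cite{HZ}. That equation cannot always be differentiated. Bourdin \cite{Bourdin} proved that for nonshifted delta problems of order one, nabla differentiability of $\sigma$ is the sharp condition for taking one nabla derivative of it. His is the closest earlier result to ours.

These results do not say whether an extremizer has the $2r$ derivatives required in Theorem~\ref{thm:MT}. On a real interval it does, by the Hilbert--Weierstrass argument (see \cite{BGH}), when $L$ is smooth and \emph{regular}, that is, $L_{u_ru_r}\ne0$. It is even analytic when $L$ is. Our purpose is to find the time scales on which these statements remain true. The condition that replaces $(H)$ is
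\begin{description}
\item[$(H_k)$] $\rho$ is the restriction to $\T$ of a function in $C^k(\R)$.
\end{description}
We work with problem \eqref{P} of Section~\ref{sec:main}, which makes sense on every time scale and is equivalent to \eqref{eq:MTfun} under $(H)$. An \emph{extremal} is a function with bounded $r$th nabla derivative at which the first variation vanishes.

\begin{theorem}\label{thm:intro}
Let $r\ge2$, and let $\T$ be a compact time scale with at least $2r+1$ points, with minimum $a$ and maximum $b$. Assume that $\bar a=a$ or that $\bar a$ is right-scattered.
\begin{enumerate}
\item[(A)] Let $k\ge1$. All extremals of all regular Lagrangians of class $C^{k+1}$ have $r+k$ continuous nabla derivatives if and only if $(H_k)$ holds. In that case they satisfy the Euler--Lagrange system \eqref{eq:EL} at every point of $\T_{\kappa^r}$. If $(H_r)$ fails, then for some boundary data $\int_{\bar a}^b(y^{\nabla^r})^2\nabla t$ has no weak local extremizer among the functions with $2r$ continuous nabla derivatives.
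\item[(B)] The functions $y,y^\nabla,\dots,y^{\nabla^r}$ are analytic for all extremals of all regular analytic Lagrangians if and only if $\rho$ is analytic and, at each accumulation point of $\T$, the germ of $t-\rho(t)$ has a simple zero or vanishes identically.
\item[(C)] Suppose that $\rho$ is analytic and that $t-\rho(t)$ has a zero of finite order $m\ge2$ at an accumulation point. Then the extremals of regular analytic Lagrangians are of Gevrey class $m/(m-1)$ at that point. The exponent cannot be lowered, even for polynomial Lagrangians.
\end{enumerate}
\end{theorem}

The assumption on $\bar a$ is a normalization: if it fails, the points to the left of $\bar a$ do not enter the functional and can be deleted. With $k=r$, part (A) turns the smoothness assumption of Theorem~\ref{thm:MT} into a conclusion for regular Lagrangians, on the largest possible class of time scales. This class is much wider than the one given by $(H)$. Every compact set with at least two points is the set of accumulation points of a time scale satisfying $(H_k)$ for all $k$ (Remark~\ref{rem:examples}).

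Section~\ref{sec:prelim} fixes notation and recalls the tools we need. Section~\ref{sec:main} begins with the problem and with a comparison between nabla and ordinary smoothness (Proposition~\ref{prop:compare}). A fundamental lemma follows in \S\ref{sec:fund}. Part (A) is proved in \S\ref{sec:EL}, along with an existence theorem and the extension of \eqref{eq:MT}. Parts (B) and (C) are proved in \S\ref{sec:analytic}, which ends with examples.

\section{Preliminary results}\label{sec:prelim}

We use the nabla calculus as presented in \cite{BP1,BP2}. Throughout, $\T$ is compact, $a=\min\T$ and $b=\max\T$. Intervals are intersected with $\T$ unless they are called real. The jump operators are $\rho$ and $\sigma$, with $\rho(a)=a$, and $\nu(t)=t-\rho(t)$. We put $f^\rho=f\circ\rho$. The time scale $\T_\kappa$ is $\T$ without $a$ if $a$ is right-scattered, and is $\T$ otherwise. The derivative $f^{\nabla^j}$ is defined on $\T_{\kappa^j}=[\sigma^j(a),b]$.

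The nabla measure gives $(s,t]$ the mass $t-s$, and $\int_s^t$ is the integral over $(s,t]$. The spaces $L^q$ and the abbreviation a.e.\ refer to this measure. We call $f$ absolutely continuous if it is a constant plus the indefinite integral of some $u\in L^1$. Then $f^\nabla=u$ a.e., and everywhere on $\T_\kappa$ if $u$ is ld-continuous. Lipschitz functions correspond to $u\in L^\infty$. For absolutely continuous $f$ and $g$,
\begin{equation}\label{eq:parts}
(fg)(t)-(fg)(s)=\int_s^t\bigl(f^\nabla g^\rho+fg^\nabla\bigr)\nabla\tau .
\end{equation}

\begin{definition}
Let $C^0_\nabla(\T)=C(\T)$, and let $C^{k+1}_\nabla(\T)$ consist of the nabla differentiable $f$ with $f^\nabla\in C^k_\nabla(\T_\kappa)$. We omit $\T$ when it is clear. Let $\E^k$ be the set of restrictions to $\T$ of functions in $C^k(\R)$.
\end{definition}

Thus $C^{2r}_\nabla$ is the class used in Theorem~\ref{thm:MT}, and $(H_k)$ says that $\rho\in\E^k$. Membership in $\E^k$ is a local property. It is preserved by composition with $C^k$ maps and, under $(H_k)$, by $f\mapsto f^\rho$. If $f$ is the restriction of a $C^1$ function $F$, then on $\T_\kappa$
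\begin{equation}\label{eq:M}
f^\nabla=MF',\qquad\text{where}\quad Mh(t):=\int_0^1h\bigl(t-\theta\nu(t)\bigr)\,d\theta .
\end{equation}

\begin{remark}\label{rem:cont}
Suppose that $\rho$ is continuous. Then every left-scattered point is isolated, and $\rho$ fixes every accumulation point. Changing $f$ at finitely many isolated points therefore changes $f^\nabla$ only at finitely many isolated points, and does not affect membership in $C^k_\nabla$ or $\E^k$. In this case, and only in this case, we regard functions on $\T_{\kappa^j}$ as functions on $\T$ by extending them arbitrarily.
\end{remark}

The next lemma is the analogue for $\rho$ of \cite[Proposition~6]{Bourdin}.

\begin{lemma}\label{lem:chain}
Let $\rho,f\in C^1_\nabla$, and put $w_0=1$ and $w_j=\prod_{l=0}^{j-1}\rho^\nabla\circ\rho^l$. Then
\[
(f\circ\rho^j)^\nabla=w_j\,(f^\nabla\circ\rho^j)\quad\text{and}\quad w_j=(\rho^j)^\nabla\ge0\qquad\text{on }\T_{\kappa^{j+1}} .
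\]
\end{lemma}

\begin{proof}
It suffices to treat $j=1$ and iterate. If $\rho(t)<t$, divide the identity $f(\rho(t))-f(\rho^2(t))=(\rho(t)-\rho^2(t))f^\nabla(\rho(t))$ by $\nu(t)$. If $\rho(t)=t$, use $f(\rho(s))-f(t)=(f^\nabla(t)+o(1))(\rho(s)-t)$ as $s\to t$. The second formula is the case $f(t)=t$, and $\rho^j$ is nondecreasing. \qed
\end{proof}

Divided differences are denoted by $f[t_0,\dots,t_n]$. For polynomials we allow repeated nodes.

\begin{theorem}[Whitney \cite{Whitney}]\label{thm:Whitney}
A function $f:\T\to\R$ belongs to $\E^n$ if and only if, at every accumulation point $\tau$ of $\T$, the quantity $f[t_0,\dots,t_n]$ has a finite limit as the distinct points $t_0,\dots,t_n\in\T$ tend to $\tau$.
\end{theorem}

\begin{definition}
Let $\tau$ be an accumulation point of $\T$ and let $s\ge1$. A function $f$ is of \emph{Gevrey class} $\Gev^s$ at $\tau$ if there are a compact real interval $J$, a function $F\in C^\infty(J)$ and a constant $C$ such that $J\cap\T$ is a neighborhood of $\tau$ in $\T$, $F=f$ on $J\cap\T$, and $\sup_J|F^{(n)}|\le C^{n+1}n!^s$ for all $n$. We call $f$ \emph{analytic} if it is of class $\Gev^1$ at every accumulation point.
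\end{definition}

Class $\Gev^1$ at $\tau$ means that $f$ is given near $\tau$ by a convergent power series, which is then unique. Gevrey classes on real intervals are stable under differentiation, products, and composition on either side with analytic maps \cite{Rodino}.

\section{Main results}\label{sec:main}

Fix $r\ge2$ and write $y^{[i]}=y^{\nabla^i}\circ\rho^{r-i}$ for $0\le i\le r$. We consider the problem
\begin{equation}\label{P}\tag{P}
\begin{gathered}
\mathcal L[y]=\int_{\bar a}^bL\bigl(t,y^{[0]}(t),\dots,y^{[r]}(t)\bigr)\nabla t\longrightarrow\mathrm{extr},\\
y^{\nabla^i}(\bar a)=\alpha_i,\quad y^{\nabla^i}(b)=\beta_i,\qquad 0\le i\le r-1,
\end{gathered}
\end{equation}
under the following standing assumptions.
\begin{enumerate}
\item $\T$ has at least $2r+1$ points, and $\bar a=a$ or $\bar a$ is right-scattered.
\item $L$ and $L_{u_0},\dots,L_{u_r}$ are continuous on $\T\times\R^{r+1}$.
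\item Admissible functions satisfy the boundary conditions and belong to $W^{r,\infty}$. Here $W^{r,q}$ consists of the $y\in C^{r-1}_\nabla$ for which $y^{\nabla^{r-1}}$ is absolutely continuous and $y^{\nabla^r}\in L^q(\bar a,b]$.
\end{enumerate}
We put $Iu(t)=\int_{\bar a}^tu\,\nabla\tau$. Then $I^ru$ is the unique function with $r$th derivative $u$ and zero boundary data at $\bar a$.

\begin{definition}
A \emph{variation} is a function $\eta\in C^{2r}_\nabla$ with zero boundary data at $\bar a$ and $b$. An admissible $y$ is an \emph{extremal} if the functions $f_i(t)=L_{u_i}(t,y^{[0]}(t),\dots,y^{[r]}(t))$ satisfy
\begin{equation}\label{eq:weak}
\int_{\bar a}^b\sum_{i=0}^rf_i\,\eta^{[i]}\,\nabla t=0\qquad\text{for every variation }\eta .
\end{equation}
We say that $L$ is of class $C^{k+1}$, or analytic, if it is so on $U\times\R^{r+1}$ for some open set $U\supset\T$. It is \emph{regular} if, in addition, $L_{u_ru_r}$ has no zeros there.
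\end{definition}

Weak local extrema are taken with respect to $\sum_i\|y^{[i]}\|_{L^\infty(\bar a,b]}$. Differentiation under the integral sign shows that a weak local extremizer is an extremal, whether the competing class is $W^{r,\infty}$ or $C^{2r}_\nabla$.

\begin{remark}\label{rem:literal}
In \eqref{eq:MTfun} the shifts are applied before the derivatives. Under $(H)$, Lemma~\ref{lem:chain} gives $y^{\rho^{r-i}\nabla^i}=a_1^{i(r-i)}y^{[i]}$, so \eqref{eq:MTfun} and \eqref{P} differ by a rescaling of the arguments of $L$. More generally, suppose that $(H_k)$ holds for all $k$. The lemma, \eqref{eq:M} and the product rule then express $y^{\rho^{r-i}\nabla^i}$ as a combination of $y^{[0]},\dots,y^{[i]}$ with coefficients in every $\E^k$. So \eqref{eq:MTfun} is again a case of \eqref{P}, with the same last argument.
\end{remark}

It is convenient to use the variables $x_i=y^{\nabla^i}\circ\rho^{r-1-i}$, $0\le i\le r-1$, on $[\bar a,b]$. Repeated use of $g^\rho=g-\nu g^\nabla$ gives
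\begin{equation}\label{eq:tri}
x_i=y^{\nabla^i}+\sum_{j=i+1}^{r-1}c_{ij}\,y^{\nabla^j},
\end{equation}
where the $c_{ij}$ are polynomials in the functions $\nu\circ\rho^l$. In particular, all the $x_i$ vanish at a point exactly when $y,\dots,y^{\nabla^{r-1}}$ do. If $\rho\in C^1_\nabla$ and $y\in C^r_\nabla$, Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:x}
x_i^\rho=y^{[i]},\qquad x_i^\nabla=w_{r-1-i}\,y^{[i+1]}\qquad\text{on }\T_{\kappa^r}.
\end{equation}

We first compare the two notions of smoothness. The inequality \eqref{eq:mvt} in the proof is a time-scale form of Popoviciu's mean value theorem for divided differences \cite{Popoviciu}.

\begin{proposition}\label{prop:compare}
For $k\ge0$ the following are equivalent:
(i) $\rho\in\E^k$; (ii) $\rho\in C^k_\nabla$; (iii) $\rho$ is continuous and $C^n_\nabla=\E^n$ for $0\le n\le k+1$.
\end{proposition}

\begin{proof}
We may assume that $\T$ is infinite. Since $(t^2)^\nabla=t+\rho(t)$, (iii) implies (i) and (ii). Assume now (i) or (ii). We prove $C^n_\nabla=\E^n$ by induction, the case $n=0$ being clear. Let $1\le n\le k+1$ and suppose that equality holds in all lower orders. Then $\rho\in C^{n-1}_\nabla=\E^{n-1}$, and \eqref{eq:M} shows that $\E^n\subset C^n_\nabla$.

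For $f\in C^n_\nabla$ define
\[
D_0f=f,\qquad D_{j+1}f=\frac{(D_jf)^\nabla}{W_j},\qquad W_j=w_0+\dots+w_j,\qquad 0\le j\le n-1 .
\]
Here $W_0=1$. If $n\ge2$, the other $W_j$ belong to $\E^{n-2}$ and are at least $1$. By the induction hypothesis, $D_jf\in C^{n-j}_\nabla=\E^{n-j}$ for $1\le j\le n$. In particular $D_nf$ is continuous.

We claim that every polynomial $P$ satisfies
\begin{equation}\label{eq:DP}
D_jP(t)=P[t,\rho(t),\dots,\rho^j(t)],\qquad t\in\T_{\kappa^j},\quad 0\le j\le n .
\end{equation}
Assume this for some $j<n$, and let $t\in\T_{\kappa^{j+1}}$. If $\rho(t)<t$, then $\nu(t)W_j(t)=t-\rho^{j+1}(t)$, and \eqref{eq:DP} for $j+1$ is the recurrence for divided differences. If $\rho(t)=t$, each partial derivative of $P[t_0,\dots,t_j]$ at $(t,\dots,t)$ equals $P^{(j+1)}(t)/(j+1)!$. The chain rule then gives $(D_jP)^\nabla(t)=W_j(t)P^{(j+1)}(t)/(j+1)!$. This proves \eqref{eq:DP}. Hence $D_n$ annihilates polynomials of degree less than $n$ and sends $t^n$ to $1$.

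Next we show that, for $t_0<\dots<t_n$ in $\T_{\kappa^n}$,
\begin{equation}\label{eq:mvt}
\min_{[t_0,t_n]}D_nf\le f[t_0,\dots,t_n]\le\max_{[t_0,t_n]}D_nf .
\end{equation}
Let $\gamma$ be the minimum and put $g=f-\gamma t^n$. Suppose that $g[t_0,\dots,t_n]<0$. The coefficient of $g(t_i)$ in this divided difference has the sign $(-1)^{n-i}$. So, for a suitable $\varepsilon>0$, the data $-\varepsilon(-1)^{n-i}$ have the same $n$th divided difference as $g$. There is therefore a polynomial $Q$ of degree less than $n$ such that $h=g-Q$ satisfies $h(t_i)=-\varepsilon(-1)^{n-i}$.

Since $h(t_i)-h(t_{i-1})=\int_{t_{i-1}}^{t_i}h^\nabla\nabla t$, the function $D_1h$ has the sign of $h(t_i)$ at some point of $(t_{i-1},t_i]$. Thus $D_1h$ alternates strictly in sign at $n$ increasing points and is negative at the last one. Because the $W_j$ are positive, the argument can be repeated. After $n$ steps we reach a point of $(t_0,t_n]$ at which $D_nh<0$. This contradicts $D_nh=D_nf-\gamma\ge0$. The upper bound follows on replacing $f$ by $-f$.

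By \eqref{eq:mvt}, $f[t_0,\dots,t_n]$ tends to $D_nf(\tau)$ at each accumulation point $\tau$. Theorem~\ref{thm:Whitney} gives $f\in\E^n$. \qed
\end{proof}

\subsection{A fundamental lemma}\label{sec:fund}

The first lemma supplies enough variations on any time scale. The second is proved by the classical du Bois-Reymond argument.

\begin{lemma}\label{lem:dense}
For every compact time scale $\T$ and every $k$, the space $C^k_\nabla(\T)$ is uniformly dense in $C(\T)$.
\end{lemma}

\begin{proof}
This is trivial if $\T$ is finite or $k=0$. If $C^k_\nabla(\T_\kappa)$ is dense in $C(\T_\kappa)$, it is dense in $L^1$. The antiderivatives of its elements belong to $C^{k+1}_\nabla(\T)$ and approximate every Lipschitz function uniformly. Lipschitz functions are dense in $C(\T)$. \qed
\end{proof}

\begin{lemma}\label{lem:fund}
Assume $(H_1)$, and let $f_0,\dots,f_r\in L^1(\bar a,b]$ satisfy \eqref{eq:weak}. Then there are absolutely continuous functions $p_1,\dots,p_r$ on $[\bar a,b]$ such that, with $p_0=p_{r+1}=0$,
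\begin{equation}\label{eq:sys}
p_{i+1}^\nabla+w_{r-i}\,p_i=f_i\quad\text{a.e.\ in }(\bar a,b],\qquad 0\le i\le r .
\end{equation}
If the $f_i$ are continuous on $\T_{\kappa^r}$, then $p_i\in C^1_\nabla$ and \eqref{eq:sys} holds everywhere on $\T_{\kappa^r}$.
\end{lemma}

\begin{proof}
Let $\eta\in C^r_\nabla$ have the variables $x_i$, and let $p_1,\dots,p_r$ be absolutely continuous. By \eqref{eq:parts} and \eqref{eq:x},
\begin{equation}\label{eq:Green}
\int_{\bar a}^b\sum_{i=0}^r\bigl(p_{i+1}^\nabla+w_{r-i}p_i\bigr)\eta^{[i]}\,\nabla t
=\Bigl[\sum_{i=0}^{r-1}p_{i+1}x_i\Bigr]_{\bar a}^b .
\end{equation}
The equations \eqref{eq:sys} with $i<r$ can be solved by successive integrations. Fix a solution $p$, and let $\mathcal Q$ be the $r$-dimensional space of solutions $q=(q_1,\dots,q_r)$ of the corresponding homogeneous equations. The value $q(b)\in\R^r$ can be prescribed freely.

Let $u\in C^r_\nabla$ and $\eta=I^ru$. By \eqref{eq:Green},
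\[
\int_{\bar a}^bq_ru\,\nabla t=\sum_{i=0}^{r-1}q_{i+1}(b)x_i(b),\qquad q\in\mathcal Q .
\]
If all these integrals vanish, then all $x_i(b)$ vanish, so $\eta$ is a variation. In that case \eqref{eq:weak} and \eqref{eq:Green} give $\int_{\bar a}^b(f_r-p_r)u\,\nabla t=0$.

A linear functional that vanishes on the common kernel of finitely many others is a combination of them. Hence there is $q\in\mathcal Q$ with $\int_{\bar a}^b(f_r-p_r-q_r)u\,\nabla t=0$ for all $u\in C^r_\nabla$. By Lemma~\ref{lem:dense}, $f_r=p_r+q_r$ a.e., and $p+q$ solves \eqref{eq:sys}.

If the $f_i$ are continuous, the successive integrations give $p_i\in C^1_\nabla$. Both sides of \eqref{eq:sys} are then continuous. They agree on $\T_{\kappa^r}$, which is the support of the nabla measure of $(\bar a,b]$. \qed
\end{proof}

\subsection{The Euler--Lagrange equation and the smoothness of extremals}\label{sec:EL}

\begin{theorem}\label{thm:reg}
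Assume $(H_1)$, and let $y$ be an extremal of \eqref{P}.
\begin{enumerate}
\item[(a)] There are absolutely continuous $p_1,\dots,p_r$ such that, with $p_0=p_{r+1}=0$,
\begin{equation}\label{eq:EL}
p_{i+1}^\nabla+w_{r-i}\,p_i=L_{u_i}\bigl(t,y^{[0]},\dots,y^{[r]}\bigr),\qquad 0\le i\le r,
\end{equation}
a.e.\ in $(\bar a,b]$. If $y\in C^r_\nabla$, this holds everywhere on $\T_{\kappa^r}$.
\item[(b)] If $k\ge1$, $(H_k)$ holds, and $L$ is regular and of class $C^{k+1}$, then $y\in C^{r+k}_\nabla$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:fund}. For (b), consider
\[
\Psi(t,u_0,\dots,u_r)=\bigl(t,u_0,\dots,u_{r-1},L_{u_r}(t,u_0,\dots,u_r)\bigr).
\]
Since $L$ is regular, $\Psi$ is injective and is a $C^k$ diffeomorphism onto an open set $\mathcal O$. Let $V$ be the last component of its inverse. The curve
\[
\xi(t)=\bigl(t,y^{[0]}(t),\dots,y^{[r-1]}(t),p_r(t)\bigr)
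\]
is continuous on $\T_{\kappa^r}$. The last equation in \eqref{eq:EL} says that $\xi=\Psi(t,y^{[0]},\dots,y^{[r]})$ a.e. As $y^{\nabla^r}$ is essentially bounded, $\xi(t)$ lies in a compact subset of $\mathcal O$ for almost every $t$, and by continuity for every $t\in\T_{\kappa^r}$. So $V\circ\xi$ is continuous, and $y^{\nabla^{r-1}}$ is an antiderivative of it. Therefore $y\in C^r_\nabla$ and
\begin{equation}\label{eq:V}
y^{\nabla^r}=V\circ\xi\quad\text{on }\T_{\kappa^r}.
\end{equation}

By Proposition~\ref{prop:compare}, $C^j_\nabla=\E^j$ for $j\le k+1$. Also $w_1,\dots,w_{r-1}\in\E^{k-1}$. Suppose that $y^{\nabla^r}\in\E^j$ for some $j<k$. For $i<r$ we have $y^{\nabla^i}\in C^{j+1}_\nabla=\E^{j+1}$, and hence $y^{[i]}\in\E^{j+1}$. The right-hand sides of \eqref{eq:EL} thus belong to $\E^j$. The equations with $i=0,\dots,r-1$ give in turn $p_1,\dots,p_r\in C^{j+1}_\nabla=\E^{j+1}$. Now \eqref{eq:V} yields $y^{\nabla^r}\in\E^{j+1}$. By induction, $y^{\nabla^r}\in\E^k=C^k_\nabla$. \qed
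\end{proof}

When the weights do not vanish, the $p_i$ can be eliminated.

\begin{corollary}\label{cor:scalar}
Assume $(H_r)$, let $\rho^\nabla>0$ on $\T_{\kappa^2}$, and let $L$ be of class $C^{r+1}$. Let $y$ be an extremal, and suppose either that $L$ is regular or that $y\in C^{2r}_\nabla$. Put $\Lambda_ig=(g/w_{r-i})^\nabla$. Then, along $y$, every term of
\begin{equation}\label{eq:scalar}
\sum_{i=0}^r(-1)^i\Lambda_1\Lambda_2\cdots\Lambda_iL_{u_i}=0
\end{equation}
exists, and the equation holds on $\T_{\kappa^{2r}}$.
\end{corollary}

\begin{proof}
In both cases $y\in C^{2r}_\nabla$, so all $f_i$ belong to $\E^r$. The weights $w_1,\dots,w_{r-1}$ belong to $\E^{r-1}$ and are positive on $\T_{\kappa^r}$, and $w_0=1$. Hence the terms exist. Since $p_i^\nabla=\Lambda_i(w_{r-i}p_i)$, downward induction in \eqref{eq:EL} gives
\[
w_{r-i}\,p_i=\sum_{l=i}^r(-1)^{l-i}\Lambda_{i+1}\cdots\Lambda_lf_l\quad\text{on }\T_{\kappa^{2r-i}} .
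\]
The case $i=0$ is \eqref{eq:scalar}. \qed
\end{proof}

\begin{remark}
The elimination needs only \eqref{eq:EL} and the existence of the terms of \eqref{eq:scalar}. Under $(H)$ we have $\Lambda_jg=a_1^{j-r}g^\nabla$. After the rescaling in Remark~\ref{rem:literal}, the $i$th term carries $a_1$ to the power $i(r-i)-\sum_{j=1}^i(r-j)=-i(i-1)/2$. This recovers \eqref{eq:MT}.
\end{remark}

We turn to necessity. The example below, in which the highest derivative of the extremal is the jump operator, is modeled on the first-order example in \cite[Example~1]{Bourdin}. No smoothness of $\rho$ is assumed.

\begin{proposition}\label{prop:example}
Let $L=u_r^2$ and $y_0=I^r\rho$, and take the boundary data of $y_0$. Then $y_0$ is a global minimizer and is the only extremal. If $y_0\in C^{r+k}_\nabla$, then $(H_k)$ holds.
\end{proposition}

\begin{proof}
Let $\eta\in W^{r,\infty}$ have zero boundary data. By \eqref{eq:parts} with $g(t)=t$, and because $r\ge2$,
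\[
\int_{\bar a}^b\rho\,\eta^{\nabla^r}\nabla t=-\int_{\bar a}^b\eta^{\nabla^{r-1}}\nabla t=0 .
\]
Hence $\mathcal L[y_0+\eta]=\mathcal L[y_0]+\mathcal L[\eta]$, and $y_0$ is a global minimizer.

Let $\mathcal N$ be the set of $u\in L^2(\bar a,b]$ with $(I^ju)(b)=0$ for $1\le j\le r$. It is a closed subspace of finite codimension, so by Lemma~\ref{lem:dense} the space $\mathcal N\cap C^r_\nabla(\T_{\kappa^r})$ is dense in it. If $y_0+\eta$ is an extremal, then $\eta^{\nabla^r}\in\mathcal N$ is orthogonal to this dense subspace. Thus $\eta=0$.

By the normalization of $\bar a$, the function $\rho$ is ld-continuous on the time scale $[\bar a,b]$. So $y_0^{\nabla^r}=\rho$ at every point of $\T_{\kappa^r}$. If $y_0\in C^{r+k}_\nabla$, then $\rho\in C^k_\nabla(\T_{\kappa^r})$. The complement of $\T_{\kappa^r}$ consists of finitely many isolated points, so $\rho$ is continuous on $\T$. Remark~\ref{rem:cont} and Proposition~\ref{prop:compare} now give $(H_k)$. \qed
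\end{proof}

Say that $L$ has \emph{standard growth} if there are $q>1$ and $c,C>0$ such that $L\ge c|u_r|^q-C$ on $\T\times\R^{r+1}$ and, for each $R$, there is $C_R$ with
\[
|L|+\sum_{i=0}^r|L_{u_i}|\le C_R\bigl(1+|u_r|^q\bigr)\qquad\text{for }t\in\T,\ |u_0|,\dots,|u_{r-1}|\le R .
\]

\begin{theorem}\label{thm:equiv}
For $k\ge1$ the following are equivalent.
\begin{enumerate}
\item[(i)] $(H_k)$ holds.
\item[(ii)] Every extremal of every regular Lagrangian of class $C^{k+1}$ belongs to $C^{r+k}_\nabla$.
\item[(iii)] For every regular Lagrangian of class $C^{k+1}$ with standard growth, and all boundary data for which admissible functions exist, \eqref{P} has a global minimizer that belongs to $C^{r+k}_\nabla$.
\end{enumerate}
If $(H_r)$ fails, then for $L=u_r^2$ and suitable boundary data there is no weak local extremizer in the class $C^{2r}_\nabla$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:reg} shows that (i) implies (ii). Proposition~\ref{prop:example} shows that each of (ii) and (iii) implies (i), and it gives the last assertion. We derive (iii) from (i) by Tonelli's method (cf.\ \cite{BGH}).

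Regularity and the lower bound on $L$ force $L_{u_ru_r}>0$ for $t\in\T$. Take a minimizing sequence $y_n$ in $W^{r,q}$. Along a subsequence, $v_n=y_n^{\nabla^r}$ converges weakly in $L^q$ to $v=y^{\nabla^r}$, where $y\in W^{r,q}$, and the lower derivatives converge uniformly. So $y$ has the required boundary data. By \eqref{eq:tri}, $z_n=(y_n^{[0]},\dots,y_n^{[r-1]})$ converges uniformly to $z=(y^{[0]},\dots,y^{[r-1]})$. On the set where $|v|\le R$ use
\[
L(t,z_n,v_n)\ge L(t,z_n,v)+L_{u_r}(t,z_n,v)(v_n-v),
\]
and elsewhere use $L\ge-C$. Letting $n\to\infty$ and then $R\to\infty$, we find that $y$ minimizes $\mathcal L$ in $W^{r,q}$.

By the growth condition, $f_i\in L^1$, and \eqref{eq:weak} holds by dominated convergence. Lemma~\ref{lem:fund} shows that $f_r=p_r$ is essentially bounded. Convexity gives
\[
vf_r\ge L(t,z,v)-L(t,z,0)\ge c|v|^q-C',
\]
so $v$ is essentially bounded. Hence $y$ is an extremal, and Theorem~\ref{thm:reg} applies. \qed
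\end{proof}

Theorems~\ref{thm:reg} and~\ref{thm:equiv} prove part (A) of Theorem~\ref{thm:intro}.

\subsection{Analytic Lagrangians}\label{sec:analytic}

Suppose that $\rho$ is analytic, so that $(H_k)$ holds for all $k$, and let $\tau$ be an accumulation point. Let $m(\tau)\in\{1,2,\dots,\infty\}$ be the order of vanishing at $\tau$ of the power series of $\nu$. Put
\[
s(\tau)=\begin{cases}1,&m(\tau)=1\text{ or }m(\tau)=\infty,\\[1mm]
\dfrac{m(\tau)}{m(\tau)-1},&\text{otherwise.}\end{cases}
\]
In the proofs of the next two lemmas we take $\tau=0$ and write $m=m(0)$. We extend $\nu$ holomorphically and put $\varphi(z)=z-\nu(z)$. The operator $M$ of \eqref{eq:M} then acts on holomorphic functions, and
\begin{equation}\label{eq:tele}
Y(z)-Y(\varphi(z))=\nu(z)\,MY'(z).
\end{equation}
When $2\le m<\infty$ we write $\ell=m-1$ and $\nu(z)=cz^{\ell+1}+O(z^{\ell+2})$, with $c\neq0$. Then $s(0)=1+1/\ell$.

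In this last case $0$ is a parabolic fixed point of $\varphi$, and we borrow the usual tools for such points: invariant sectors, a coordinate at infinity, and sums along orbits \cite{Milnor}. Gevrey estimates are familiar in that setting. For the linear equation $Y\circ\varphi-Y=g$ with $m=2$, sectorial solutions with Gevrey asymptotics, and the obstruction to gluing them, are described by Resman \cite{Resman}, who follows Loray. For invariant curves of parabolic maps see \cite{BFM}. We give direct proofs of the statements we need.

\begin{lemma}\label{lem:upper}
Let $\rho$ be analytic and let $\tau$ be an accumulation point. Suppose that $X:\T\to\R^d$ is of class $C^1_\nabla$ and satisfies $X^\nabla=G(t,X)$ near $\tau$, where $G$ is analytic near $(\tau,X(\tau))$. Then $X$ is of class $\Gev^{s(\tau)}$ at $\tau$.
\end{lemma}

\begin{proof}
We may assume that $X(0)=0$. If $m=\infty$, there are no left-scattered points near $0$. Then $\T$ is locally a real interval and $X$ solves an analytic ordinary differential equation, so $X$ is analytic. Let $m<\infty$. The points of $\T\setminus\{0\}$ near $0$ are then isolated, and $\nu>0$ at them.

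\emph{Step 1: an invariant domain.} Fix a side from which $\T$ accumulates at $0$. For the right side we have $0\le\varphi'(0)\le1$, and we put $\chi=\varphi$. For the left side we have $\varphi'(0)\ge1$, and we put $\chi=\varphi^{-1}$. On the chosen side of $\T$, near $0$, the map $\chi$ equals $\rho$ or $\sigma$, respectively.

If $m=1$, only one side occurs and $|\chi'(0)|<1$. We let $S$ be the disc $|z|<\delta$. If $m\ge2$, use the variable $\zeta=\pm z$ that is positive on the chosen side. Then $\chi$ becomes $\zeta\mapsto\zeta(1-|c|\zeta^\ell+O(\zeta^{\ell+1}))$, and we let
\[
S=\{0<|\zeta|<\delta,\ |\arg\zeta|<\pi/(4\ell)\}.
\]
For small $\delta$, the map $\chi$ multiplies the modulus of a point of $S$ by at most $1-|c||\zeta|^\ell/2$. It changes the argument by $-|c||\zeta|^\ell\sin(\ell\arg\zeta)+O(|\zeta|^{\ell+1})$. This change is small, and it is directed towards the axis when $|\arg\zeta|\ge\pi/(8\ell)$. In both cases, therefore, there is $A$ such that for all small $\delta$
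\[
\chi(S)\subset S,\qquad |\nu(z)|\le A\bigl(|z|-|\chi(z)|\bigr),\qquad\chi^n(z)\to0\qquad(z\in S).
\]

\emph{Step 2: holomorphic extension.} For bounded $h$ on $S$, put $\J h=\sum_{n\ge0}(\nu h)\circ\chi^n$ on the right side and $\J h=-\sum_{n\ge1}(\nu h)\circ\chi^n$ on the left side. By Step 1,
\begin{equation}\label{eq:J}
|\J h(z)|\le A|z|\sup\{|h(z')|:z'\in S,\ |z'|\le|z|\},
\end{equation}
and $\J$ preserves holomorphy. Telescoping gives $X=\J G(\cdot,X)$ on $\T\cap S$. By \eqref{eq:tele}, it also gives $Y=\J(MY')$ for every polynomial $Y$ with $Y(0)=0$.

For a power series put $\|\sum h_nz^n\|_R=\sum|h_n|R^n$, and for vectors take the maximum over the components. On scalar series this norm is submultiplicative. Majorizing the series of $G$, we find $\beta,K>0$ such that
\[
\|G(\cdot,Y)\|_R\le K,\qquad\|G(\cdot,Y)-G(\cdot,Z)\|_R\le K\|Y-Z\|_R
\]
whenever $R$, $\|Y\|_R$ and $\|Z\|_R$ are at most $\beta$. Constant $Y$ and $Z$ give the corresponding pointwise bounds.

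Take $\delta\le\beta$ so small that $AK\delta\le\min\{\beta,1/2\}$ and $|X|\le\beta$ on $\T\cap S$. By \eqref{eq:J}, the map $Y\mapsto\J G(\cdot,Y)$ is a contraction on the holomorphic functions on $S$ that are bounded by $\beta$. Let $X_S$ be its fixed point, which is real at real points. The same map is a contraction on the functions on $\T\cap S$ bounded by $\beta$. Hence $X_S=X$ on $\T\cap S$. This settles the case $m=1$.

\emph{Step 3: polynomial approximation for $m\ge2$.} Let $N\ge1$ and $R=\varepsilon N^{-1/\ell}$, where $\varepsilon\in(0,\delta)$ is small and independent of $N$ and of the side. There is a constant $B$ with $\|\nu(z)/z\|_R\le BR^\ell$. For $n<N$,
\[
\|Mz^n-z^n\|_R\le R^n\bigl((1+BR^\ell)^n-1\bigr)\le R^n\bigl(e^{B\varepsilon^\ell}-1\bigr)\le R^n/2 .
\]
Thus $\|Mh-h\|_R\le\|h\|_R/2$ for polynomials $h$ of degree less than $N$. Let $\pi_N$ denote truncation to degrees less than $N$. If $2K\varepsilon\le\beta$ and $K\varepsilon<1/2$, the map
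\[
h\longmapsto\pi_N\Bigl(h-Mh+G\bigl(z,{\textstyle\int_0^z}h\bigr)\Bigr)
\]
is a contraction of the ball $\|h\|_R\le2K$ of such polynomials. Let $Y_N$ be the primitive of its fixed point that vanishes at $0$. Then $Y_N$ has degree at most $N$, does not depend on the side, and satisfies $\|Y_N\|_R\le\beta$.

The residual $e_N=MY_N'-G(\cdot,Y_N)$ vanishes to order at least $N$ at $0$, and $\|e_N\|_R\le4K$. So $|e_N(z)|\le4K(|z|/R)^N$ for $|z|\le R$. On $S\cap\{|z|\le R\}$ we have
\[
X_S-Y_N=\J\bigl(G(\cdot,X_S)-G(\cdot,Y_N)-e_N\bigr).
\]
Taking suprema in \eqref{eq:J} and using $AK\delta\le1/2$, we obtain
\begin{equation}\label{eq:approx}
|X_S(z)-Y_N(z)|\le8AK|z|\,(|z|/R)^N,\qquad z\in S,\ |z|\le R .
\end{equation}

\emph{Step 4: derivatives.} Choose $\lambda\in(0,1)$ such that the closed disc with center $t$ and radius $\lambda|t|$ lies in $S$ for all real $t\in S$ with $|t|\le\delta/2$. If $2|t|\le R$, Cauchy's inequality and \eqref{eq:approx} give
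\begin{equation}\label{eq:Cauchy}
\bigl|X_S^{(N)}(t)-Y_N^{(N)}\bigr|\le16AK|t|\,N!\,\bigl(2/(\lambda R)\bigr)^N .
\end{equation}
Here $Y_N^{(N)}$ is a constant of modulus at most $\beta N!R^{-N}$. If $R<2|t|\le\delta$, Cauchy's inequality alone gives $|X_S^{(N)}(t)|\le\beta N!(2/(\lambda R))^N$.

Since $N^N\le e^NN!$, both cases yield $|X_S^{(N)}(t)|\le C^{N+1}N!^{1+1/\ell}$ with $C$ independent of $N$ and $t$. By \eqref{eq:Cauchy}, $X_S^{(N)}(t)\to Y_N^{(N)}$ as $t\to0$, and this limit does not depend on the side. The one or two functions $X_S$ therefore define a smooth extension of $X$ with the required bounds. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\rho$ be analytic and $2\le m(\tau)<\infty$. There is an integer $n\ge0$ such that the nabla antiderivatives of $(t-\tau)^n$ are not of class $\Gev^s$ at $\tau$ for any $s<s(\tau)$.
\end{lemma}

\begin{proof}
\emph{Step 1: complex orbits that tend to $0$ in both directions.} Choose $c_1\in\mathbb C$ with $\ell cc_1^\ell=1$, and put $Z(\zeta)=c_1\zeta^{-1/\ell}$ for $-\pi/2<\arg\zeta<3\pi/2$. For large $\zeta$ with $-\pi/4\le\arg\zeta\le5\pi/4$, and $z=Z(\zeta)$, we have $\varphi^{\pm1}(z)=Z(\Phi_\pm(\zeta))$, where
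\begin{equation}\label{eq:Phi}
\Phi_\pm(\zeta)=\zeta\bigl(\varphi^{\pm1}(z)/z\bigr)^{-\ell}=\zeta\pm1+O\bigl(|\zeta|^{-1/\ell}\bigr).
\end{equation}
For $0<\alpha\le\pi/4$ put $\lambda=\sin(\alpha/2)$ and
\[
\Omega_\alpha=\{\alpha<\arg\zeta<\pi-\alpha,\ |\zeta|>R_\alpha\}.
\]
If $\zeta\in\Omega_\alpha$ and $j\in\mathbb Z$, then $|\zeta+j|\ge\lambda(|\zeta|+|j|)$. Starting from $\zeta_0=\zeta$, define $\zeta_j$ by iterating $\Phi_+$ for $j>0$ and $\Phi_-$ for $j<0$.

If $R_\alpha$ is large, all $\zeta_j$ are defined and $|\zeta_j-\zeta-j|\le\lambda|j|/2$. Indeed, this inequality for one $j$ implies that $|\zeta_j|\ge\lambda(|\zeta|+|j|)/2$ and that $\arg\zeta_j$ is within $\pi/6$ of $\arg(\zeta+j)\in(0,\pi)$. So \eqref{eq:Phi} applies at the next step, with an error of at most $\lambda/2$.

The points $z_j=Z(\zeta_j)=\varphi^j(Z(\zeta))$ therefore satisfy
\begin{equation}\label{eq:orbit}
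0<|z_j|\le C_\alpha(|\zeta|+|j|)^{-1/\ell},\qquad\sum_{j\in\mathbb Z}|\nu(z_j)|\le C_\alpha ,
\end{equation}
and $\nu(z_j)\ne0$. Consequently
\[
\Theta_n(\zeta)=\sum_{j\in\mathbb Z}\nu(z_j)\,z_j^n
\]
is bounded and holomorphic on $\Omega_\alpha$. Its value at a point does not depend on $\alpha$.

\emph{Step 2: choice of $n$.} Fix $\zeta_*\in\Omega_{\pi/4}$. The corresponding $z_j$ are distinct, because a periodic orbit of nonzero points cannot tend to $0$. Hence $z\mapsto\sum_j\nu(z_j)/(z-z_j)$ is meromorphic on $\mathbb C\setminus\{0\}$, with a pole at $z_0$. Its expansion at infinity, $\sum_{n\ge0}\Theta_n(\zeta_*)z^{-n-1}$, cannot vanish identically. Fix $n$ with $\Theta_n(\zeta_*)\ne0$.

\emph{Step 3: better regularity forces decay.} Suppose that an antiderivative of $t^n$ is of class $\Gev^s$ at $0$ with $s<1+1/\ell$. We may assume that $s>1$. Let $F$ be its extension, and let $F_N=\sum_{j\le N}b_jz^j$ be the Taylor polynomial of $F$ at $0$. For $1\le j\le N$,
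\[
|b_j|\le C^{j+1}j!^{s-1}\le C^{j+1}N^{(j-1)(s-1)} .
\]
Put $R=\varepsilon N^{1-s}$, with $\varepsilon$ small. Then $F_N'$ is bounded on $|z|\le2R$, uniformly in $N$. So $e_N=MF_N'-z^n$ is bounded on $|z|\le R$, uniformly in $N$.

On $\T$ near $0$ we have $MF'=t^n$ by \eqref{eq:M}, and thus $e_N(t)=O(|t|^N)$ there. As $e_N$ is holomorphic, it vanishes to order at least $N$ at $0$. The Schwarz lemma gives $|e_N(z)|\le C'(|z|/R)^N$ for $|z|\le R$.

By \eqref{eq:tele}, the sum $\sum_j\nu(z_j)MF_N'(z_j)$ telescopes to $0$. Hence $\Theta_n(\zeta)=-\sum_j\nu(z_j)e_N(z_j)$. Let $\gamma=1/(\ell(s-1))$, so that $\gamma>1$. Choose $\alpha\le\pi/4$ with $\pi/(2\gamma)<\pi/2-\alpha$. For large $\zeta\in\Omega_\alpha$ take $N=\lfloor c_2|\zeta|^\gamma\rfloor$. If $c_2>0$ is small, \eqref{eq:orbit} gives $|z_j|\le R/e$ for all $j$. It follows that
\[
|\Theta_n(\zeta)|\le C''\exp\bigl(-c_2|\zeta|^\gamma\bigr),\qquad\zeta\in\Omega_\alpha .
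\]

For a large constant $\omega_0>0$, the function $g(\omega)=\Theta_n\bigl(\mathrm i(\omega+\omega_0)^{1/\gamma}\bigr)$ is holomorphic on $\operatorname{Re}\omega\ge0$ and is $O(e^{-c_2|\omega|})$ there. A bounded holomorphic function on this half-plane for which $\int_\R(1+x^2)^{-1}\log|g(\mathrm ix)|\,dx=-\infty$ vanishes identically \cite[Chapter~III]{Koosis}. So $\Theta_n=0$ on $\Omega_\alpha$ and, by analytic continuation, on $\Omega_{\pi/4}$. This contradicts Step 2. \qed
\end{proof}

\begin{theorem}\label{thm:Gevrey}
Let $\rho$ be analytic and let $\tau$ be an accumulation point of $\T$.
\begin{enumerate}
\item[(a)] If $y$ is an extremal of a regular analytic Lagrangian, then $y,y^\nabla,\dots,y^{\nabla^r}$ are of class $\Gev^{s(\tau)}$ at $\tau$.
\item[(b)] If $2\le m(\tau)<\infty$, there are an integer $n\ge0$ and boundary data for which the problem with $L=(u_r-(t-\tau)^n)^2$ has a global minimizer that is not of class $\Gev^s$ at $\tau$ for any $s<s(\tau)$.
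\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:reg} and Lemma~\ref{lem:fund}, the vector $X=(x_0,\dots,x_{r-1},p_1,\dots,p_r)$ is of class $C^1_\nabla$. The function $V$ in \eqref{eq:V} is analytic. The weights $w_j$ are analytic at $\tau$, by \eqref{eq:M} and because $\rho(\tau)=\tau$. So \eqref{eq:x}, \eqref{eq:EL} and \eqref{eq:V} form a system
\[
X^\nabla=F(t,X,X^\rho)=F\bigl(t,X,X-\nu(t)X^\nabla\bigr)
\]
with $F$ analytic near $(\tau,X(\tau),X(\tau))$. Since $\nu(\tau)=0$ and $X^\nabla$ is continuous, the implicit function theorem gives $X^\nabla=G(t,X)$ near $\tau$, with $G$ analytic. By Lemma~\ref{lem:upper}, $X$ is of class $\Gev^{s(\tau)}$ at $\tau$. The same then holds for $y^{\nabla^r}=x_{r-1}^\nabla$, which is a component of $G(t,X)$. It holds for $y,\dots,y^{\nabla^{r-1}}$ by inversion of the triangular system \eqref{eq:tri}.

(b) Take $n$ from Lemma~\ref{lem:lower}, and let $y=I^rg$ with $g(t)=(t-\tau)^n$. Then $\mathcal L[y]=0$, so $y$ is a global minimizer for its boundary data. Near $\tau$, the analytic maps $t\mapsto t-\theta\nu(t)$, $0\le\theta\le1$, preserve each side of $\tau$. By \eqref{eq:M}, nabla differentiation therefore preserves the class $\Gev^s$ at $\tau$. If $y$ were of class $\Gev^s$ with $s<s(\tau)$, so would be $y^{\nabla^{r-1}}=Ig$, contrary to the choice of $n$. \qed
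\end{proof}

This proves part (C) of Theorem~\ref{thm:intro}. Part (B) is the following consequence, in which nothing is assumed about $\rho$ in advance.

\begin{corollary}\label{cor:analytic}
The functions $y,\dots,y^{\nabla^r}$ are analytic for every extremal of every regular analytic Lagrangian if and only if $\rho$ is analytic and $m(\tau)\in\{1,\infty\}$ at every accumulation point $\tau$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:Gevrey}(a). Conversely, the extremal of Proposition~\ref{prop:example} has $y_0^{\nabla^r}=\rho$, so $\rho$ must be analytic. Theorem~\ref{thm:Gevrey}(b) then excludes $2\le m(\tau)<\infty$. \qed
\end{proof}

\begin{remark}\label{rem:examples}
Under $(H)$ the graininess is affine near each accumulation point, so Corollary~\ref{cor:analytic} applies. For instance, on the quantum time scale $\{0\}\cup\{q^{-j}:j\ge0\}$, $q>1$, every extremal of a regular analytic Lagrangian is given near $0$ by a convergent power series. The same is true on $\{0\}\cup\{2^{-2^j}:j\ge0\}$, where $\rho(t)=t^2$ and $(H)$ fails. On the union of the real intervals $[0,1]$ and $[2,3]$, by contrast, $\rho$ is discontinuous and no $(H_k)$ holds.

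Now let $K\subset\R$ be any compact set with at least two points. Choose a smooth function $h\ge0$ with zero set $K$ and $|h'|\le1/2$. Then $\varphi(t)=t-h(t)$ is a diffeomorphism that maps each bounded component of $\R\setminus K$ onto itself. Add to $K$ one full orbit of $\varphi$ in each such component. The resulting time scale has $K$ as its set of accumulation points, and $\rho=\varphi$ on it. So it satisfies $(H_k)$ for all $k$.
\end{remark}

We close with a family that displays both thresholds.

\begin{corollary}
Let $\beta>0$ and $\T=\{0\}\cup\{j^{-1/\beta}:j=1,2,\dots\}$.
\begin{enumerate}
\item[(a)] If $\beta$ is not an integer, all extremals of all regular Lagrangians of class $C^{r+1}$ belong to $C^{2r}_\nabla$ if and only if $\beta>r-1$.
\item[(b)] If $\beta$ is an integer, the extremals of regular analytic Lagrangians are of class $\Gev^{1+1/\beta}$ at $0$, and this exponent is optimal.
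\end{enumerate}
\end{corollary}

\begin{proof}
Here $\rho(t)=t(1+t^\beta)^{-1/\beta}=t-t^{\beta+1}/\beta+O(t^{2\beta+1})$. Let $\beta$ not be an integer. If $r<\beta+1$, this formula defines a $C^r$ function on the real interval $[0,1]$. If $r>\beta+1$, the term $t^{\beta+1}$ is incompatible with a Taylor expansion of order $r$ along $\T$. So (a) follows from Theorem~\ref{thm:equiv}. If $\beta$ is an integer, then $\rho$ is analytic and $m(0)=\beta+1$, and (b) follows from Theorem~\ref{thm:Gevrey}. \qed
\end{proof}

\end{document}
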